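\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lint}{L_{\mathrm{int}}}
\newcommand{\Lone}{L_{\mathrm{one}}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.94\linewidth}{#1}}\end{center}}

\title{Locally Private Clustering With and Without Multiplicative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

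\begin{document}
\maketitle

\begin{abstract}
We determine the additive error that locally private $k$-means and $k$-median must pay for approximation ratio $1+\alpha$. The bounds are tight up to logarithmic factors for all fixed $k\ge2$ and $d$ and all $0\le\alpha\le1$, both for one-round and for fully interactive protocols. On $n$ points in dimension $d\le3$, additive error $\tilde O(\sqrt n)$ is achievable in one round with no multiplicative error at all. For $d\ge4$ this is impossible: the optimal error is $\tilde\Theta(\min\{\alpha^{-(d-3)/4}\sqrt n,\ n^{(d-1)/(d+1)}\})$. Previous upper bounds were $\alpha^{-O(d)}\sqrt n$, and the previous lower bound was $\Omega(\sqrt n)$.

We also show that interaction helps exactly when $d\ge4$. In one round, the factor $\alpha^{-(d-3)/4}$ is replaced by its square. At ratio $1$ the two objectives behave differently: one round is optimal for $k$-means, while one-round $k$-median has optimal error $\tilde\Theta(n^{(d-2)/(d-1)})$.
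\end{abstract}

\noindent\textbf{Keywords:} local differential privacy, $k$-means, $k$-median, interaction, minimax rates.

\section{Introduction}

Let $S=(x_1,\dots,x_n)$ be points in the unit ball $\B$ of $\R^d$. The $k$-means problem ($p=2$) and the $k$-median problem ($p=1$) ask for a set $C$ of $k$ centers that minimizes
\[
\cost_S(C)=\sum_{i}\min_{c\in C}\|x_i-c\|^p .
\]
Under local differential privacy (LDP), each point stays with its owner, and an untrusted server sees only randomized messages. Protocols in this model give guarantees of the form $\cost_S(C)\le(1+\alpha)\OPT_S+\Delta$, and the central question is how small $\Delta$ can be.

Improving on \cite{NS,KS}, Stemmer \cite{Ste} obtained $\Delta\approx n^{1/2+a}$ with a large constant ratio and a constant number of rounds. He also proved that $\Delta=\Omega(\sqrt n)$ is necessary. Chang, Ghazi, Kumar and Manurangsi \cite{CGKM} and Chaturvedi, Jones and Nguyen \cite{CJN} then reached $\tilde O(\sqrt n)$ for $k$-means, for every constant $\alpha>0$ and in a single round. Dupr\'e la Tour, Henzinger and Saulpic \cite{DHS} gave a unified treatment that covers $k$-median. In fixed dimension, this line of work gives $\Delta=\tilde O(\alpha^{-O(d)}\sqrt n/\eps)$.

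Two questions remain. First, the upper bounds diverge as $\alpha\to0$, while the lower bound does not depend on $\alpha$. Does local privacy force a multiplicative error, and if so, how does it trade against the additive one? Second, the best protocols use one round. Can interaction do better? We answer both questions in every fixed dimension; see Table~\ref{tab}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Reference}&\textbf{Setting}&\textbf{Ratio}&\textbf{Additive error}\\
\hline\hline
\cite{Ste}&$O(1)$ rounds&$O(1)$&$O(n^{1/2+a})$\\
\cite{CGKM,DHS}&one round&$1+\alpha$&$\tilde O(\alpha^{-O(d)}\sqrt n)$\\
\cite{Ste}&interactive&any&$\Omega(\sqrt n)$\\
\hline\hline
This paper&$d\le3$, one round&$1$&$\tilde\Theta(\sqrt n)$\\
&$d\ge4$, interactive&$1+\alpha$&$\tilde\Theta(\min\{\alpha^{-(d-3)/4}\sqrt n,\ n^{(d-1)/(d+1)}\})$\\
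&$d\ge4$, one round, $k$-means&$1+\alpha$&$\tilde\Theta(\min\{\alpha^{-(d-3)/2}\sqrt n,\ n^{(d-1)/(d+1)}\})$\\
&$d\ge4$, one round, $k$-median&$1+\alpha$&$\tilde\Theta(\min\{\alpha^{-(d-3)/2}\sqrt n,\ n^{(d-2)/(d-1)}\})$\\
\hline
\end{tabular}
\caption{Locally private clustering for fixed $k\ge2$, $d$ and $\eps$. Here $a>0$ is any constant. Our bounds include the case $\alpha=0$.}\label{tab}
\end{table}

\subsection{Existing Techniques}

The protocols of \cite{CGKM,DHS} split space into cells whose diameter is about $\alpha$ times their distance from a good solution. They estimate the number of users in each cell and cluster the resulting weighted set. Moving the users to their cells costs a factor $1+O(\alpha)$. There are $\alpha^{-O(d)}$ cells per center and scale, and each is charged for noise of order $\sqrt n/\eps$.

The lower bound of \cite{Ste} hides a cluster of about $\sqrt n$ users. Its hard instances have $\OPT_S=0$, so it cannot detect any dependence on $\alpha$.

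\subsection{Our Contributions}

Throughout, $N=\eps^2n$ and $\kappa=\max\{d-3,0\}/2$. For $d\ge4$ let
\[
\Lint=\min\{\alpha^{-1/2},\,N^{1/(d+1)}\},\qquad
\Lone=\min\{\alpha^{-1},\,N^{1/(d+2p-3)}\}.
\]
For $d\le3$ we have $\kappa=0$, and we set $\Lint=\Lone=N$.

\begin{theorem}[summary of Theorems~\ref{thm:one}, \ref{thm:int} and~\ref{thm:lower}]\label{thm:main}
Fix $d\ge1$, $k\ge2$ and $p\in\{1,2\}$. Let $0<\eps\le1$ and $0\le\alpha\le1$, and let $N$ exceed a suitable constant. Up to factors polylogarithmic in $n$, the least additive error of an $\eps$-LDP protocol with ratio $1+\alpha$ is
\[
\Lint^{\kappa}\cdot\frac{\sqrt n}{\eps}\quad\text{with unrestricted interaction,}\qquad\quad
\Lone^{\kappa}\cdot\frac{\sqrt n}{\eps}\quad\text{with one round.}
\]
The lower bounds also hold under $(\eps,\delta)$-LDP for $\delta=o(1/n^2)$.
\end{theorem}

The interactive protocol uses polylogarithmically many rounds, or $O(1)$ rounds at the price of a factor $n^a$. The theorem has three consequences.
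\begin{itemize}
\item Error $\tilde O(\sqrt n)$ is compatible with ratio $1$ if and only if $d\le3$. In unrestricted dimension, no protocol has ratio $1$ and error $\mathrm{poly}(d)\,n^{1-a}$, and none has ratio $1+\alpha$ and error $\mathrm{poly}(d,1/\alpha)\sqrt n$. This holds even for $k=2$ and unbounded computation.
\item Interaction gives a polynomial advantage for both objectives exactly when $d\ge4$. To our knowledge this is the first such separation for Euclidean $k$-means or $k$-median.
\item The two objectives have different rates. In $\R^4$ with ratio $1$, one round gives $n^{3/5}$ for $k$-means but only $n^{2/3}$ for $k$-median. Interaction brings the latter down to $n^{3/5}$.
\end{itemize}
Our upper bounds are polynomial in $k$, and our protocols run in time $n^{O(kd)}$. We do not determine the optimal dependence on $k$, or the least number of rounds that attains the interactive rate.

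\paragraph{Paying only at the boundaries.}
We never move a user. For each candidate solution we assign every cell to one center and charge the users their true distances to that center. This \emph{surrogate} is an upper bound on the cost, so it needs to be accurate only at an optimal solution. With cells of diameter $1/L$, the assignment changes only along the $O(L^{d-1})$ cells that meet a Voronoi boundary, and each change has size $O(1/L)$. Independent noises add in squares, which gives $\sqrt{L^{d-1}}/L=L^{(d-3)/2}$.

\paragraph{Keeping the boundaries light.}
The surrogate overcharges by about $1/L$ times the mass of the boundary cells. This is $L^{-2}$ for spread-out data, but $L^{-1}$ if the data lies along a boundary. For $k$-means, optimality of the centers forces the better bound. For $k$-median it does not, and the same difficulty appears for both objectives when the error is measured relative to $\OPT_S$. Our interactive protocol therefore learns a partition in which \emph{every} bisector crosses little mass.

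\paragraph{Hiding a boundary.}
For the lower bounds we add a ripple of width $1/L$ along a random hyperplane. It changes the cost of a solution with that boundary by $L^{-2}$, but about $L^{d+1}/\eps^2$ users are needed to notice it. Against interactive protocols, the rest of the data must not reveal the hyperplane. We therefore construct one distribution for which a full $d$-parameter family of hyperplanes gives exactly optimal clusterings.

\subsection{Related Work}

Our estimates use the local factorization mechanism of Edmonds, Nikolov and Ullman \cite{ENU}, which builds on \cite{DJW,BBNS}. Exponential grids and rings around a rough solution are standard in coreset constructions \cite{HM,Chen}. The exponent $(d-3)/2$, and the use of parts with both small diameter and low crossing number, come from Matou\v sek's work on approximating zonoids \cite{Mat96}. The corresponding lower bounds \cite{BLM} use high harmonics much as we use ripples. Low-crossing structures \cite{CW,Mat92} were applied to centrally private range counting in \cite{MN}. Our filtering of bisectors is related to the reweighting arguments used to build those structures.

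Hiding a moment-matching perturbation in a random direction is a familiar device for statistical query lower bounds \cite{DKS}. Lemma~\ref{lem:hide} adapts information bounds from \cite{DJW,ENU} and the orthogonality of scores in blackboard protocols \cite{BCO}. The special behavior of Student's distribution with two degrees of freedom is classical \cite{Jones}. The power of interaction under LDP is studied for other problems in \cite{JMNR,DF}, and \cite{LCH} gives sharp rates for distribution estimation that interaction does not improve.

\section{Preliminaries}

Write $f_C(x)=\min_{c\in C}\|x-c\|^p$ and $f_c=f_{\{c\}}$. Let $C(x)$ be the center nearest to $x$, with ties broken lexicographically. For a measure $\mu$ write $\mu(f)=\int f\,d\mu$. Let $\OPT_S$ be the least cost of $k$ centers in $\R^d$. Constants in $O(\cdot)$ may depend on $d$, and $\tilde O(\cdot)$ hides factors polynomial in $k$ and $\log n$.

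\subsection{Local Differential Privacy}

A server and $n$ users exchange messages, and user $i$ holds $x_i$. The protocol is \emph{$(\eps,\delta)$-LDP} if for every $i$, every behavior of the other parties, all values $x,x'$ of $x_i$ and every set $V$ of views of those parties,
\[
\Pr[\text{view}\in V\mid x]\le e^\eps\Pr[\text{view}\in V\mid x']+\delta .
\]
We write $\eps$-LDP when $\delta=0$. Users may speak any number of times, and transcripts are finite strings. In a \emph{one-round} protocol, the server publishes a random string and then all users send one message simultaneously. Privacy parameters add under adaptive composition.

\begin{definition}
A protocol is an \emph{$(\alpha,\Delta)$-approximation} if for every $S\in\B^n$, with probability at least $2/3$, it outputs at most $k$ centers $C$ with $\cost_S(C)\le(1+\alpha)\OPT_S+\Delta$.
\end{definition}

\subsection{Linear Queries}

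Let $\mathcal G$ be a family of functions on a finite set $X$. Its \emph{factorization norm} $\gamma_2(\mathcal G)$ is the least $t$ for which we can write $g(x)=\langle v_g,\Phi(x)\rangle$ in a Hilbert space, with $\|\Phi(x)\|\le1$ and $\|v_g\|\le t$ for all $x$ and $g$. Taking direct sums and tensor products of the maps $\Phi$ gives the following standard facts.
\begin{itemize}
\item[(F1)] $\gamma_2$ is subadditive under unions and sums of families, and submultiplicative under pointwise products.
\item[(F2)] Let $\A$ be a collection of disjoint subsets of $X$, and let $\mathcal G_A$ be a family on $A\in\A$ with $\gamma_2(\mathcal G_A)\le h$. The functions $\sum_{A}1_Ag_A$, with $g_A\in\mathcal G_A\cup\{0\}$ and at most $m$ nonzero terms, have factorization norm at most $h\sqrt m$.
\end{itemize}

\begin{theorem}[\cite{ENU}, Lemma 9 and Theorem 10]\label{thm:fact}
Let $\mathcal G$ be finite, and let $P$ be the empirical distribution of $S\in X^n$. There is a one-round $\eps$-LDP protocol that, with probability $1-\beta$, estimates $P(g)$ for all $g\in\mathcal G$ to within $O\big(\gamma_2(\mathcal G)\sqrt{\log(2|\mathcal G|/\beta)/N}\big)$.
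\end{theorem}

In this protocol each user releases an unbiased $O(1/\eps)$-subgaussian estimate of $\Phi(x_i)$. The stated form follows by a union bound.

\subsection{Partitions with Low Crossing Number}

A hyperplane $\{\ell=0\}$ \emph{crosses} a set if $\mathrm{sign}(\ell)\in\{-1,0,1\}$ is not constant on it. If no bisector of two centers of $C$ crosses $A$, then $C(\cdot)$ is constant on $A$.

\begin{theorem}[\cite{Mat92}]\label{thm:part}
Let $d\ge2$, let $Y\subset\R^d$ be finite, and let $2\le s<|Y|$ be an integer. Then $Y$ has a partition into parts with at least $s$ and fewer than $2s$ points, such that every hyperplane crosses $O((|Y|/s)^{1-1/d})$ parts.
\end{theorem}

Suppose that $Y$ lies in a ball of radius $r$. Integrating the crossing bound over the hyperplanes orthogonal to each axis shows that
\begin{equation}\label{eq:diam}
\text{the diameters of the parts sum to }O\big(r\,(|Y|/s)^{1-1/d}\big).
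\end{equation}

\subsection{Discretization}

Let $X=\B\cap\frac1n\mathbb Z^d$. Rounding coordinates toward zero moves a point of $\B$ to $X$ by a distance $O(1/n)$. Doing so for all users and centers changes $\cost_S$ by $O(1)$. In Sections~\ref{sec:sur}--\ref{sec:int} we therefore assume that $S\in X^n$, and $C$ ranges over the $n^{O(k)}$ nonempty subsets of $X$ of size at most $k$. We write $P$ for the empirical distribution and $C^*$ for a minimizer of $P(f_C)$ in this range. Then $\opt:=P(f_{C^*})$ satisfies $\opt\le1$ and $\opt\le\OPT_S/n+O(1/n)$.

\section{Surrogates with Small Factorization Norm}\label{sec:sur}

We first show that on a small ball, the distance to a single center is cheap to estimate.

\begin{lemma}\label{lem:local}
Let $z\in X$ and $h>0$. On $\{x\in X:\|x-z\|\le h\}$, the family $\{f_c-f_c(z):c\in X\}$ has factorization norm $O(h)$.
\end{lemma}

\begin{proof}
For $p=2$, use $f_c(x)-f_c(z)=\|x-z\|^2+2\langle x-z,z-c\rangle$.

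For $p=1$, translate and scale so that $z=0$ and $h=1$, allowing any $c\in\R^d$. By Schoenberg's theorem \cite{Sch}, there is a map $\Psi$ into Hilbert space with $\Psi(0)=0$ and $\|\Psi(x)-\Psi(y)\|^2=\|x-y\|$. Hence $\|x-c\|-\|c\|=\|x\|-2\langle\Psi(x),\Psi(c)\rangle$, which has norm $O(1)$ for $\|c\|\le6$. For $\|c\|>6$,
\[
\|x-c\|-\|c\|=\sum_{j\ge1}\binom{1/2}{j}\|c\|^{1-j}q_c(x)^j,\qquad
q_c(x)=\frac{\|x\|^2-2\langle x,c\rangle}{\|c\|}.
\]
The family $\{q_c\}$ has norm at most $3$. By (F1), the sum has norm at most $\sum_{j\ge1}6^{1-j}3^j=6$.
\end{proof}

A \emph{hierarchy} is a sequence of partitions $\A_0=\{X\},\A_1,\dots,\A_T$ of $X$, each refining the previous one, with a representative $z_A\in A$ for each cell $A$. We view it as a tree and let $h_t$ bound the diameters at level $t$. Suppose that for each $C$ we choose a subtree that contains the root and in which each node has all or none of its children. The \emph{surrogate} of $C$ is
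\[
g_C(x)=\|x-C(z_A)\|^p,\qquad\text{where $A$ is the leaf of the subtree containing $x$.}
\]
A node $A$ of the subtree with parent $A'$ \emph{switches} if $C(z_A)\ne C(z_{A'})$.

\begin{lemma}\label{lem:tree}
If for every $C$ at most $m_t$ nodes switch at level $t$, then
\[
\gamma_2(\{g_C\})=O\Big(1+\sum_{t=1}^Th_{t-1}\sqrt{m_t}\Big).
\]
\end{lemma}

\begin{proof}
Telescoping along the tree gives
\[
g_C=f_{C(z_X)}+\sum_{t}\ \sum_{A\in\A_t\text{ switching}}1_A\,\big(f_{C(z_A)}-f_{C(z_{A'})}\big).
\]
The first term has norm $O(1)$ by Lemma~\ref{lem:local}. For a switching node $A$, put $c=C(z_A)$ and $c'=C(z_{A'})$. The function $f_c-f_{c'}$ is $8$-Lipschitz on $\B$, nonpositive at $z_A$ and nonnegative at $z_{A'}$. Its value at $z_A$ is therefore $O(h_{t-1})$ in absolute value. By Lemma~\ref{lem:local} with $z=z_A$, these differences form a family of norm $O(h_{t-1})$ on $A$. Apply (F2) within each level and (F1) across levels.
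\end{proof}

Both of our algorithms end by estimating every $P(g_C)$ and returning the set $\hat C$ with the smallest estimate. Since $g_C\ge f_C$, estimates with error at most $\xi$ guarantee that
\begin{equation}\label{eq:select}
P(f_{\hat C})\le P(g_{\hat C})\le P(g_{C^*})+2\xi .
\end{equation}

\section{Algorithm \texttt{DyadicCenters}}\label{sec:one}

Our one-round algorithm uses a fixed hierarchy. For $1\le t\le T=\lceil\log_2n\rceil$, the cells of level $t$ are the nonempty intersections of $X$ with half-open dyadic cubes of side $2^{-t}$. We take $h_0=2$ and $h_t=\sqrt d\,2^{-t}$. The cells of level $T$ are singletons.

\algbox{\textbf{Algorithm \texttt{DyadicCenters}} (parameter $L\ge2$)
\begin{enumerate}
\item For each $C$, grow a subtree from the root. A node $A$ at level $t<T$ gets its children if and only if $\dist(z_A,C)<Lh_t$. Let $g_C$ be the resulting surrogate.
\item Estimate all $P(g_C)$ by Theorem~\ref{thm:fact}, and return the $C$ with the smallest estimate.
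\end{enumerate}}

\begin{claim}\label{cl:norm1}
$\gamma_2(\{g_C\})=O(kL^\kappa\log n)$.
\end{claim}

\begin{proof}
Level $1$ has $O(1)$ nodes. Let $A$ switch at level $t\ge2$, and put $h=h_{t-1}$. The cube of its parent lies within distance $(L+1)h$ of $c=C(z_{A'})$ and meets the bisector of $c$ and $C(z_A)$. Each pair of centers admits $O(\min\{L,1/h\}^{d-1})$ such cubes. Hence
\[
h\sqrt{m_t}=O\big(kh\min\{L,1/h\}^{(d-1)/2}\big)=O(kL^\kappa),
\]
and Lemma~\ref{lem:tree} applies.
\end{proof}

\begin{claim}\label{cl:rel}
$g_C\le(1+16/L)f_C$. Moreover, $\|x-z_A\|\le2/L$ whenever $x$ lies in the leaf $A$.
\end{claim}

\begin{proof}
Both statements are trivial at level $T$. A leaf at level $t<T$ has $Lh_t\le\dist(z_A,C)\le2$. Thus $h_t\le2/L$ and $h_t\le\dist(x,C)/(L-1)$. Also $\|x-C(z_A)\|\le\dist(x,C)+2h_t$. Finally, $(1+2/(L-1))^p\le1+16/L$ for $L\ge2$.
\end{proof}

For $k$-means, the surrogate is much tighter at an optimal solution, whatever the data.

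\begin{claim}\label{cl:margin}
If $p=2$, then $P(g_{C^*})\le\opt+O(L^{-2}+1/n)$.
\end{claim}

\begin{proof}
Write $C=C^*$. The function $F(y)=\|y\|^2-f_C(y)=\max_{c\in C}(2\langle c,y\rangle-\|c\|^2)$ is convex. Fix $x$, let $z$ be the representative of its leaf, and let $\ell$ be the affine piece of $F$ that corresponds to $C(z)$. Since $\ell\le F$ and $\ell(z)=F(z)$,
\[
g_C(x)-f_C(x)=F(x)-\ell(x)\le F(x)-2F(z)+F(2z-x).
\]
Let $\tilde F\ge0$ be $F$ minus a supporting affine function at $x$. The right side is unchanged when $F$ is replaced by $\tilde F$, so it is at most $\tilde F(2z-x)$.

Put $r=4\sqrt d/L$ and $V=\{\pm re_1,\dots,\pm re_d\}$. By Claim~\ref{cl:rel}, $2z-x$ lies in the convex hull of $x+V$. Therefore
\[
g_C(x)-f_C(x)\le\sum_{v\in V}\tilde F(x+v)=2dr^2+\sum_{v\in V}\big(f_C(x)-f_{C-v}(x)\big).
\]
Average over $P$, and use $P(f_{C-v})\ge\OPT_S/n\ge\opt-O(1/n)$.
\end{proof}

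\begin{theorem}\label{thm:one}
Let $0\le\alpha\le1$ and $N\ge1$. With $L=16\Lone$, \texttt{DyadicCenters} is a one-round $\eps$-LDP protocol, and with probability $1-1/n$ its output satisfies
\[
\cost_S(\hat C)\le(1+\alpha)\OPT_S+O\Big((k\log n)^{3/2}\,\Lone^\kappa\,\frac{\sqrt n}\eps\Big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:fact} and Claim~\ref{cl:norm1}, inequality \eqref{eq:select} holds with $\xi=O((k\log n)^{3/2}\Lone^\kappa/\sqrt N)$. It remains to bound $P(g_{C^*})$.

If $d\le3$, Claim~\ref{cl:rel} gives $P(g_{C^*})\le\opt+1/N$. If $\Lone=1/\alpha$, it gives $P(g_{C^*})\le(1+\alpha)\opt$. Otherwise $\Lone^{d+2p-3}=N$, that is, $\Lone^{-p}=\Lone^\kappa/\sqrt N$. In this case Claim~\ref{cl:rel} (for $p=1$) or Claim~\ref{cl:margin} (for $p=2$) gives $P(g_{C^*})\le\opt+O(\Lone^{-p}+1/n)$.
\end{proof}

\section{Algorithm \texttt{CarvedCenters}}\label{sec:int}

In this section $d\ge4$. Let $\HH$ be the set of all bisectors of pairs of points of $X$, so that $|\HH|=n^{O(1)}$. A parameter $K\le n$ controls the number of rounds. Choose $R=O(\log n/\log K)$ with $K^R>|\HH|$ and $K^{R/2}>|X|$. We require $K\ge(R+1)^2$, which holds once $K$ is a large enough multiple of $\log^2n$.

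The main step partitions a public set $Y$ so that every bisector crosses little of the data. The server cannot afford to learn the mass of individual parts. Instead it works with partitions that are balanced with respect to the \emph{domain}, and postpones the parts that are crossed by many suspicious bisectors. Below, $B$ is a sufficiently large constant.

\algbox{\textbf{Procedure \texttt{Carve}} (a set $Y\subseteq X$ inside a ball of radius $r$; parameters $L\ge2$ and $K$)

\smallskip
Set $U=Y$, and repeat the following \emph{stage} while $U\ne\emptyset$.
\begin{enumerate}
\item If $|U|\le2L^d$, make each point of $U$ a cell and stop.
\item Partition $U$ by Theorem~\ref{thm:part} with $s=\lfloor|U|/L^d\rfloor$. Let $\A$ be the set of parts of diameter at most $BrK/L$. Set $\HH'=\HH$.
\item While $\HH'\ne\emptyset$:
\begin{enumerate}
\item Remove from $\A$ every part crossed by more than a $BK/L$ fraction of $\HH'$.
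\item For $H\in\HH'$, let $Z_H$ be the union of the parts in $\A$ that $H$ crosses. Estimate all $P(Z_H)$ by Theorem~\ref{thm:fact}.
\item Keep in $\HH'$ only the $\lfloor|\HH'|/K\rfloor$ bisectors with the largest estimates.
\end{enumerate}
\item Make each part in $\A$ a cell, and remove its points from $U$.
\end{enumerate}}

\algbox{\textbf{Algorithm \texttt{CarvedCenters}} (parameters $L\ge2$ and $K$)
\begin{enumerate}
\item Run \texttt{DyadicCenters} with parameter $16$ to obtain $C_0$. Make each point of $C_0$ a cell.
\item For each $c\in C_0$ and each power of two $r\in[1/n,2]$, define the \emph{ring}
\[
Y=\{x\in X:C_0(x)=c,\ r/2<\|x-c\|\le r\}.
\]
Run \texttt{Carve} on all rings in parallel.
\item Build a hierarchy whose last level consists of all the cells (Claim~\ref{cl:norm2}). For each $C$, let $g_C$ be the surrogate given by the full tree.
\item Estimate all $P(g_C)$ by Theorem~\ref{thm:fact}, and return the $C$ with the smallest estimate.
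\end{enumerate}}

\begin{claim}\label{cl:rounds}
Whatever the estimates are, \texttt{Carve} has at most $R$ stages of at most $R$ rounds each. It produces at most $2RL^d$ cells, each of diameter at most $BrK/L$.
\end{claim}

\begin{proof}
The loop in Step~3 runs at most $R$ times because $K^R>|\HH|$. Step~2 creates at most $2L^d$ parts, each with at most $2|U|/L^d$ points, and every hyperplane crosses $O(L^{d-1})$ of them.

By \eqref{eq:diam}, Step~2 rejects $O(L^d/(BK))$ parts. By double counting, each execution of Step~3(a) removes $O(L^d/(BK))$ parts. For large $B$, each of these steps thus discards at most $|U|/K$ points. A stage therefore multiplies $|U|$ by at most $(R+1)/K\le K^{-1/2}$, and $K^{R/2}>|X|$.
\end{proof}

There are $O(k\log n)$ rings, so the algorithm calls Theorem~\ref{thm:fact} at most $O(kR^2\log n)$ times. We divide $\eps$ evenly among these calls. Each call involves $n^{O(k)}$ functions, so the following event has probability at least $1-1/n$.

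\algbox{\textbf{Event \texttt{ESTIMATES}:} every call, on a family $\mathcal G$, has error at most $\lambda\,\gamma_2(\mathcal G)$, where $\lambda=\tilde O(1/\sqrt N)$.}

We assume this event from now on. By \eqref{eq:select} and Claims~\ref{cl:norm1} and~\ref{cl:rel},
\begin{equation}\label{eq:rough}
P(f_{C_0})\le2\,\opt+\tilde O(1/\sqrt N).
\end{equation}

\begin{claim}\label{cl:light}
For every ring $Y$ and every $H\in\HH$, the cells of $Y$ crossed by $H$ have total $P$-mass
\[
O\Big(R\big(K^2P(Y)/L+L^{(d-1)/2}\lambda\big)\Big).
\]
\end{claim}

\begin{proof}
Singletons are never crossed. Fix a stage, and consider the iteration in which $H$ is dropped from $\HH'$. After Step~3(a), the average of $P(Z_{H'})$ over $H'\in\HH'$ is at most $BKP(Y)/L$. By (F2), the estimates in Step~3(b) have error $\xi=O(L^{(d-1)/2}\lambda)$.

Counting $H$ itself, more than $|\HH'|/K$ bisectors have an estimate at least that of $H$. Their true values are at least $P(Z_H)-2\xi$. Markov's inequality gives $P(Z_H)\le BK^2P(Y)/L+2\xi$. The set $Z_H$ only shrinks during the rest of the stage. Now sum over the stages.
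\end{proof}

\begin{claim}\label{cl:bias}
$P(g_{C^*})-\opt\le O(k^2RK^3/L^2)\cdot\big(\opt+\tilde O(1/\sqrt N)\big)+\tilde O(KL^\kappa/\sqrt N)$.
\end{claim}

\begin{proof}
The functions $g_{C^*}$ and $f_{C^*}$ agree on every cell that no bisector of $C^*$ crosses. Let $x$ lie in a cell $A$ of a ring $Y$ of radius $r$, and put $D=\min_{y\in Y}\dist(y,C^*)$. The diameter $h$ of $A$ is at most $\min\{2r,BrK/L\}$. We have $\|x-C^*(z_A)\|\le\dist(x,C^*)+2h$ and $\dist(x,C^*)\le D+2r$. For both values of $p$ it follows that
\[
g_{C^*}(x)-f_{C^*}(x)=O(K/L)\cdot(r^p+D^p).
\]
Multiply this by the bound of Claim~\ref{cl:light}, and sum over the at most $k^2$ bisectors and over the rings. For the terms containing $P(Y)$, use
\[
\sum_YP(Y)(r^p+D^p)\le2^pP(f_{C_0})+\opt
\]
together with \eqref{eq:rough}. For the terms containing $\lambda$, use $r,D\le2$.
\end{proof}

\begin{claim}\label{cl:norm2}
The cells form the last level of a hierarchy with $\gamma_2(\{g_C\})=\tilde O(KL^\kappa)$.
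\end{claim}

\begin{proof}
There are $M=\tilde O(L^d)$ cells, each of diameter $O(K/L)$. Choose a representative in each, and build the levels from the bottom up.

Suppose that the current level has $m\ge3$ representatives. Partition them by Theorem~\ref{thm:part} with $s=2$. There are at least $m/3$ parts, and by \eqref{eq:diam} at least half of them have diameter $O(m^{-1/d})$. For each such part, merge the corresponding cells and retain one of their representatives. All other cells pass to the next level unchanged. At most $5m/6$ cells remain. When $m=2$, merge the two cells.

Let $n_t=|\A_t|$. These numbers grow geometrically with $t$, so $T=O(\log n)$ and $h_{t-1}=O(K/L+n_t^{-1/d})$. If a node switches, its representative lies in a part crossed by a bisector of $C$. Hence $m_t=O(k^2n_t^{1-1/d})$. Since $n_t\le M$ and $d\ge4$,
\[
h_{t-1}\sqrt{m_t}=O(k)\Big(\tfrac KL\,M^{\frac{d-1}{2d}}+M^{\frac{d-3}{2d}}\Big)=\tilde O(KL^\kappa).
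\]
Apply Lemma~\ref{lem:tree}.
\end{proof}

\begin{theorem}\label{thm:int}
Let $d\ge4$, $0\le\alpha\le1$ and $N\ge1$. For a suitable $L$, \texttt{CarvedCenters} is an $\eps$-LDP protocol with $O((\log n/\log K)^2)$ rounds, and with probability $1-1/n$ its output satisfies
\[
\cost_S(\hat C)\le(1+\alpha)\OPT_S+\tilde O\Big(K^d\,\Lint^\kappa\,\frac{\sqrt n}\eps\Big).
\]
\end{theorem}

\begin{proof}
Privacy follows by composition, and the number of rounds from Claim~\ref{cl:rounds}. Take $L=B'kK^{3/2}\sqrt R\,\Lint$, with the constant $B'$ so large that the first factor in Claim~\ref{cl:bias} is at most $\Lint^{-2}$. We have $1+3\kappa/2\le d$, so \eqref{eq:select} and Claims~\ref{cl:bias} and~\ref{cl:norm2} give
\[
P(f_{\hat C})\le(1+\Lint^{-2})\,\opt+\tilde O(K^d\Lint^\kappa/\sqrt N).
\]
Either $\Lint^{-2}=\alpha$, or $\Lint^{d+1}=N$. In the second case $\Lint^{-2}\opt\le\Lint^{-2}=\Lint^\kappa/\sqrt N$.
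\end{proof}

Taking $K=\Theta(\log^2n)$ gives the interactive upper bound of Theorem~\ref{thm:main}. Taking $K=n^{a/d}$ gives a constant number of rounds.

\section{Lower Bounds on the Additive Error}\label{sec:lower}

In this section constants may also depend on $k$. We allow the data to lie in a ball of constant radius $\Lambda$, since rescaling changes $\Delta$ by a constant factor. We may assume that the output lies in the same ball, because projecting onto it increases no cost. Until the proof of Theorem~\ref{thm:lower} we take $k=2$.

For a distribution $P$, let $\opt(P)=\min_CP(f_C)$, and call $P(f_C)-\opt(P)$ the \emph{excess} of $C$. The functions $f_C$ form a Lipschitz family with a bounded $2d$-dimensional parameter. By Dudley's entropy bound, with probability $0.99$ the empirical means of a sample from $P^n$ are uniformly within $O(n^{-1/2})$ of the true means. Hence an $(\alpha,\Delta)$-approximation run on such a sample has, with probability at least $0.65$, excess at most
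\begin{equation}\label{eq:excess}
\alpha\,\opt(P)+\Delta/n+O(n^{-1/2}).
\end{equation}

\subsection{Hidden Perturbations}

A random signed measure $\mu_\theta$ is \emph{$\sigma$-hidden} if there is a probability distribution $\rho$ such that $\E_\theta[\mu_\theta(\varphi)^2]\le\sigma^2\rho(\varphi^2)$ for all bounded measurable $\varphi$. Let $\T(P)$ denote the law of the transcript on a sample from $P^n$. The next lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
There is a constant $\eta>0$ such that the following holds for every $(\eps,\delta)$-LDP protocol with $\eps\le1$, $N\ge1$ and $\delta\le\eta/n^2$, and every $\sigma\le\eta/\sqrt N$.
\begin{enumerate}
\item[(a)] If $Q$ is fixed and $P_\theta-Q$ is $\sigma$-hidden, then $\E_\theta\,\mathrm{TV}(\T(P_\theta),\T(Q))\le0.1$.
\item[(b)] If the protocol has one round and $P^+_\theta-P^-_\theta$ is $\sigma$-hidden, then $\E_\theta\,\mathrm{TV}(\T(P^+_\theta),\T(P^-_\theta))\le0.1$.
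\end{enumerate}
\end{lemma}

We first recover the bound of \cite{Ste}, with its dependence on $\eps$.

\begin{claim}\label{cl:base}
Under the assumptions of Lemma~\ref{lem:hide} on the protocol, and for large $N$, every $(\alpha,\Delta)$-approximation has $\Delta=\Omega(\sqrt n/\eps)$.
\end{claim}

\begin{proof}
Let $\theta$ be uniform on $\{je_1/100:1\le j\le100\}$, and let $w=\eta/(2\sqrt N)$. Take $Q=\delta_0$ and $P_\theta=(1-w)\delta_0+w\delta_\theta$. Then $P_\theta-Q$ is $2w$-hidden. Under $Q$, the output is at distance at least $1/200$ from $\theta$ with probability at least $0.98$. Under $P_\theta$ this has probability at least $0.88$, and with probability $0.99$ at least $wn/2$ users hold $\theta$. Since $\OPT_S=0$, we get $\Delta=\Omega(wn)$.
\end{proof}

From now on $d\ge4$. Let $\theta=(u,b)$, where $u$ is uniform on the unit sphere and $b$ is uniform in a fixed interval $I$. Put $t(x)=\langle u,x\rangle-b$ and $H_\theta=\{t=0\}$. Fix a smooth radial function $\chi\ge0$, supported in the ball of radius $2$, with $\int_{H_\theta}\chi=\Omega(1)$ for all $b\in I$.

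Let $\psi$ be the $d$-th derivative of a smooth function that is supported in $[-1,1]$ and equals $y^d/d!+y^{d+1}/(d+1)!$ near $y=0$. Then $\psi(0)=\psi'(0)=1$. The Fourier transforms of $\psi,\psi',\psi''$ are bounded and vanish to order $d$ at the origin, so their squared moduli are $O(|\omega|^{d-1})$. For $L\ge1$, the \emph{ripple} $\nu_\theta$ is the signed measure with density
\[
L^{-2}\,\partial_u^2\big[\chi(x)\,\psi(L\,t(x))\big].
\]
It has total mass zero. Its density is $O(1)$ and is supported in $\Sigma_\theta=\mathrm{supp}\,\chi\cap\{|t|\le1/L\}$.

\begin{lemma}\label{lem:ripple}
\begin{enumerate}
\item[(a)] $\nu_\theta$ is $O(L^{-(d+1)/2})$-hidden.
\item[(b)] If $f$ has second derivatives $O(1)$ near $\Sigma_\theta$, then $|\nu_\theta(f)|=O(L^{-3})$.
\item[(c)] Let $C=\{c,c'\}$ have bisector $H_\theta$, with $\|c\|,\|c'\|\le\Lambda$ and $\|c-c'\|\ge1$. If $p=1$, assume also that both centers are at distance at least $1/2$ from $\mathrm{supp}\,\chi$. Then $\nu_\theta(f_C)\le-\Omega(L^{-2})$ for large $L$.
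\item[(d)] $\nu_\theta(\{t>0\})=-L^{-1}\int_{H_\theta}\chi+O(L^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the product rule, $\nu_\theta(\varphi)$ is a linear combination, with bounded coefficients, of $O(1)$ terms
\[
J(u,b)=\int F(x)\,\psi^{(j)}\big(L(\langle u,x\rangle-b)\big)\,dx .
\]
Here $j\le2$, and $F$ is $\varphi$ times a fixed partial derivative of $\chi$ of order at most two. As a function of $b$, the Fourier transform of $J$ has modulus $|\hat F(\omega u)|\cdot L^{-1}|\widehat{\psi^{(j)}}(\omega/L)|$. Plancherel's theorem, first in $\R$ and then in $\R^d$ with polar coordinates, gives
\[
\iint J^2\,db\,du=O(L^{-(d+1)})\iint|\hat F(\omega u)|^2|\omega|^{d-1}\,d\omega\,du=O(L^{-(d+1)})\,\|F\|_2^2 .
\]
Take $\rho$ uniform on the ball of radius $2$.

(b) Integration by parts gives $\nu_\theta(f)=L^{-2}\int\chi\,\psi(Lt)\,\partial_u^2f$, and $\Sigma_\theta$ has volume $O(1/L)$.

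(c) On $\mathrm{supp}\,\chi$, the function $f_C$ has bounded second derivatives on each side of $H_\theta$. Across $H_\theta$, the derivative $\partial_uf_C$ drops by $p\|c-c'\|\,\|x-c\|^{p-2}=\Omega(1)$. The formula in (b) now gives $\nu_\theta(f_C)\le-\Omega(L^{-2})\int_{H_\theta}\chi+O(L^{-3})$.

(d) Integrating once along $u$ gives $-L^{-2}\int_{H_\theta}(L\chi+\partial_u\chi)$.
\end{proof}

\subsection{Interactive Protocols}

Take $I=[1.2,1.3]$, and let $\chi$ be supported in the shell $\{1.1\le\|x\|\le1.5\}$ and positive inside it. The following distribution, constructed in Appendix~\ref{app:flat}, is indifferent among all the hyperplanes $H_\theta$.

\begin{lemma}\label{lem:flat}
There are constants $\Lambda$ and $w_0>0$ such that for every $0<w\le w_0$, some distribution $Q$ on the ball of radius $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $Q$ has density $\Omega(w)$ on the shell, and $\opt(Q)=O(w)$.
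\item[(b)] For every $\theta$, there is an optimal pair $C_\theta$ for $Q$ that satisfies the hypotheses of Lemma~\ref{lem:ripple}(c).
\end{enumerate}
\end{lemma}

Let $P_\theta=Q+\gamma w\nu_\theta$, where the constant $\gamma>0$ is small enough that $P_\theta$ is a distribution.

\begin{claim}\label{cl:int}
Let $L$ be large. Then $\opt(P_\theta)=O(w)$, and every fixed pair $C$ has excess $\Omega(wL^{-2})$ for $P_\theta$ with probability at least $0.99$ over $\theta$.
\end{claim}

\begin{proof}
By Lemmas~\ref{lem:flat} and~\ref{lem:ripple}(c), $\opt(P_\theta)\le P_\theta(f_{C_\theta})\le\opt(Q)-\Omega(wL^{-2})$. On the other hand, $P_\theta(f_C)\ge\opt(Q)+\gamma w\nu_\theta(f_C)$. By Lemma~\ref{lem:ripple}(a) and Markov's inequality, with probability $0.99$ we have $|\nu_\theta(f_C)|=O(L^{-(d+1)/2})$. This is $O(L^{-5/2})$ because $d\ge4$.
\end{proof}

\subsection{One-Round Protocols}

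Against one round, the rest of the data may reveal $\theta$, since the server learns it too late. This lets us use heavy points to hold the boundary in place.

Take $I=[0,1/4]$, and let $\chi$ be supported in $\B$ and positive inside it. Let $U_\theta$ be a constant multiple of Lebesgue measure on $\Sigma_\theta$, large enough that $U_\theta\pm\nu_\theta\ge0$. Its mass is $O(1/L)$. Put
\[
y_0=(b-10)u,\qquad y_1=(b+10)u,\qquad y_2=(b-30)u .
\]
Let $0<w\le1/8$, and let $\gamma>0$ be a small constant. In both constructions below, $w_*\ge1/2$ is chosen to make the total mass $1$.

\begin{claim}\label{cl:means}
Let $p=2$ and $P_\theta^\pm=w_*\delta_{y_0}+w\delta_{y_1}+\gamma w(U_\theta\pm\nu_\theta)$. For large $L$, we have $\opt(P^\pm_\theta)=O(w/L)$, and every pair has excess $\Omega(wL^{-2})$ for at least one of the two distributions.
\end{claim}

\begin{proof}
In this proof, implied constants do not depend on $\gamma$. The pair $\{y_0,y_1\}$ costs $O(\gamma w/L)$. Suppose that $\{c_0,c_1\}$ has excess at most $\xi\le\gamma^2wL^{-2}$ for both distributions. Its cost is then less than $w$, so after relabeling $\|c_j-y_j\|\le1$ for $j=0,1$.

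Let $V_j$ be the Voronoi cell of $c_j$. Moving $c_j$ to the centroid of $V_j$ cannot save more than $\xi$. Hence
\begin{equation}\label{eq:centroid}
\Big\|\int_{V_j}(x-c_j)\,dP^\pm_\theta\Big\|^2\le\xi\,P^\pm_\theta(V_j).
\end{equation}
Let $w_j'\ge w$ be the mass of $y_j$. The integral equals $w'_j(y_j-c_j)+O(\gamma w/L)$, and $P^\pm_\theta(V_j)\le2w'_j$. It follows that $\|c_j-y_j\|=O(\gamma/L)$. Inside $\B$, the sets $V_1$ and $\{t>0\}$ therefore differ only where $|t|=O(\gamma/L)$. Using $\langle u,x-y_1\rangle=t-10$ and Lemma~\ref{lem:ripple}(d), we get
\[
\int_{V_1}\langle u,x-c_1\rangle\,d\nu_\theta=-10\,\nu_\theta(\{t>0\})+O(\gamma/L+L^{-2})=\Omega(1/L)
\]
for small $\gamma$ and large $L$. Subtracting the two integrals in \eqref{eq:centroid} for $j=1$ gives $\Omega(\gamma w/L)\le2\sqrt{2\xi w}$. Thus $\xi=\Omega(\gamma^2wL^{-2})$.
\end{proof}

For $k$-median, let $C_1=\{y_0,y_1\}$ and $C_2=\{y_0,y_2\}$, and put $w'=w+\frac1{20}\gamma wL\,U_\theta(f_{y_0}-f_{C_1})$. For small $\gamma$ we have $w\le w'\le2w$.

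\begin{claim}\label{cl:median}
Let $p=1$ and $P_\theta^\pm=w_*\delta_{y_0}+w\delta_{y_1}+w'\delta_{y_2}+\gamma wL(U_\theta\pm\nu_\theta)$. For large $L$, we have $\opt(P^\pm_\theta)=O(w)$, and every pair has excess $\Omega(w/L)$ for at least one of the two distributions.
\end{claim}

\begin{proof}
For small $\gamma$ the slab $\Sigma_\theta$ has mass at most $w$, so $C_1$ costs $O(w)$. The choice of $w'$ makes $C_1$ and $C_2$ equally expensive when the ripple is omitted. Hence
\[
P^\pm_\theta(f_{C_1})-P^\pm_\theta(f_{C_2})=\pm\gamma wL\,\nu_\theta(f_{C_1}-f_{y_0}).
\]
By Lemma~\ref{lem:ripple}(b,c), this has magnitude $\Omega(w/L)$. So each of $C_1,C_2$ has excess $\Omega(w/L)$ for one of the two signs. It suffices to show that for every pair $C$, one of $C_1,C_2$ is at least as good as $C$ for both signs.

First move the center nearest to $y_0$ onto $y_0$. This does not increase the cost, because $w_*\ge1/2$. Call the other center $c$. Since $\|y_1-y_2\|=40$, there is $j\in\{1,2\}$ with $\|c-y_{3-j}\|\ge20$. Move $c$ to $y_j$. The point $y_{3-j}$ pays $20$ both before and after the move. The point $y_j$, which has mass at least $w$, saves $\min\{\|c-y_j\|,20\}$ per unit of mass. Every point of the slab is within $11$ of $y_0$, so it loses at most $\min\{\|c-y_j\|,11\}$. As the slab has mass at most $w$, the cost does not increase.
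\end{proof}

\subsection{Putting the Bounds Together}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $k\ge2$ and $p\in\{1,2\}$. Let $0<\eps\le1$, $0\le\alpha\le1$ and $\delta\le\eta/n^2$, and let $N$ exceed a suitable constant. Every $(\eps,\delta)$-LDP $(\alpha,\Delta)$-approximation has $\Delta=\Omega(\Lint^\kappa\sqrt n/\eps)$. If it has one round, then $\Delta=\Omega(\Lone^\kappa\sqrt n/\eps)$.
\end{theorem}

\begin{proof}
First let $k=2$. Claim~\ref{cl:base} covers $d\le3$, so let $d\ge4$. Up to constant factors, the three constructions have the following parameters. The last column comes from Lemma~\ref{lem:ripple}(a).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
&excess&bound on $\opt$&$\sigma$\\\hline
Claim~\ref{cl:int}&$wL^{-2}$&$w$&$wL^{-(d+1)/2}$\\
Claim~\ref{cl:means}&$wL^{-2}$&$wL^{-1}$&$wL^{-(d+1)/2}$\\
Claim~\ref{cl:median}&$wL^{-1}$&$w$&$wL^{-(d-1)/2}$
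\end{tabular}
\end{center}
Let $L$ be a small constant times $\Lint$ in the first row, and a small constant times $\Lone$ in the other two. If $L$ is below any given constant, the theorem follows from Claim~\ref{cl:base}. So assume that $L$ is large.

Choose $w$ so that $\sigma$ is a small constant times $1/\sqrt N$. The second term in the definitions of $\Lint$ and $\Lone$ ensures that $w\le\min\{w_0,1/8\}$. In every row, the listed excess is then $\Theta(L^\kappa/\sqrt N)$.

With probability more than $0.35$, the output has at least this excess on one of the distributions. For the first row, the output under $Q$ is independent of $\theta$. Claim~\ref{cl:int} and Lemma~\ref{lem:hide}(a) then give probability at least $0.89$ for some $P_\theta$. For the other rows, Lemma~\ref{lem:hide}(b) gives a $\theta$ with total variation distance at most $0.1$. Claims~\ref{cl:means} and~\ref{cl:median} then give probability at least $0.45$ for one of $P_\theta^\pm$.

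Therefore \eqref{eq:excess} is at least the listed excess. The first term in the definitions of $\Lint$ and $\Lone$ ensures that $\alpha\cdot\opt$ is at most a third of that excess. The term $O(n^{-1/2})$ is also at most a third, since $L^\kappa\ge\sqrt L$ is large and $N\le n$. Hence $\Delta/n=\Omega(L^\kappa/\sqrt N)$.

Now let $k\ge3$, and take an instance $S$ of the two-center problem in $\B$ with $n'=\lfloor n/(k-1)\rfloor$ users. The server simulates $n-n'$ further users, at least $n'$ of them at each point $10je_1$ for $1\le j\le k-2$. The optimum of the new instance is at most that of $S$.

Let $C$ be the output on the new instance. If every added point has a center within distance $2$, delete one such center for each point and project the remaining centers onto $\B$. Otherwise, or if no center remains, return the origin. In each case we obtain at most two centers whose cost on $S$ is at most the cost of $C$ on the new instance. The reduction preserves privacy and the number of rounds, so the case $k=2$ applies.
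\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Note that $\delta\le\eta/n^2\le\eps^2$.

\paragraph{Part (a).}
Group the probabilities of the messages by sender. The probability of a transcript $\tau$ on input $S$ then factors as $q_0(\tau)\prod_iq_i(\tau,x_i)$. Let $\T=\T(Q)$. Expectations over $\tau$ are taken under $\T$, independently of $\theta$. For $\tau$ in the support of $\T$, put
\[
\ell_i(\tau,x)=\frac{q_i(\tau,x)}{Q(q_i(\tau,\cdot))},\qquad\varphi_i(\tau,x)=\min\{\ell_i(\tau,x),e^\eps\}-1 .
\]
Let $\T_{i,x}$ be the law of the transcript when user $i$ holds $x$ and the other inputs are drawn from $Q$. On the support of $\T$ it equals $\T\cdot\ell_i(\cdot,x)$. By privacy and convexity,
\[
\sum_\tau(\T_{i,x}(\tau)-e^\eps\T(\tau))_+\le\delta,\qquad\sum_\tau(\T(\tau)-e^\eps\T_{i,x}(\tau))_+\le\delta .
\]
The first inequality gives $\E_\tau\varphi_i(\tau,x)\ge-\delta$. The second gives $\E_\tau(e^{-\eps}-\ell_i)_+\le\delta$. Since $-\eps-(e^{-\eps}-\ell_i)_+\le\varphi_i\le2\eps$, we obtain $\E_\tau\varphi_i(\tau,x)^2\le4\eps^2+2\delta\le6\eps^2$ for every $x$.

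Let $a_i=P_\theta(\varphi_i(\tau,\cdot))$. The number $Q(\varphi_i(\tau,\cdot))$ lies in $[-1,0]$ and has mean at least $-\delta$, so its second moment is at most $\delta$. Because $P_\theta-Q$ is $\sigma$-hidden,
\[
\E_{\theta,\tau}\sum_ia_i^2\le12\sigma^2N+2n\delta=O(\eta).
\]
For $i\ne j$, the quantity $\T(\tau)(1+a_i)(1+a_j)$ is at most the probability of $\tau$ when users $i,j$ draw from $P_\theta$ and the others from $Q$. So $\E_\tau(1+a_i)(1+a_j)\le1$, and hence $\E_\tau a_ia_j\le2\delta$. It follows that $\E_{\theta,\tau}(\sum_ia_i)^2=O(\eta)$.

For small $\eta$, with probability at least $0.97$ both $\sum_ia_i^2$ and $|\sum_ia_i|$ are at most $0.03$. In that case
\[
\frac{\T(P_\theta)(\tau)}{\T(\tau)}\ge\prod_i(1+a_i)\ge\exp\Big(\sum_ia_i-\sum_ia_i^2\Big)\ge0.94 .
\]
The total variation distance equals $\E_\tau(1-\T(P_\theta)(\tau)/\T(\tau))_+$, so its mean is at most $0.03+0.06$.

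\paragraph{Part (b).}
Fix the public string, and let $r_i(z\mid x)$ be the probability that user $i$ sends $z$ on input $x$. Clip $r_i(z\mid x)$ to the interval $[e^{-\eps},e^\eps]\cdot r_i(z\mid0)$ and renormalize. By privacy, this changes each message law by $O(\delta)$ in total variation, and so changes the transcript law by $O(n\delta)$.

The new probabilities have the form $r_i(z\mid0)(1+\varphi_{i,z}(x))$ with $e^{-2\eps}\le1+\varphi_{i,z}\le e^{2\eps}$. Bounding relative entropy by $\chi^2$-divergence, the relative entropy between the two modified transcript laws is at most
\[
e^{2}\sum_i\sum_zr_i(z\mid0)\,\big((P^+_\theta-P^-_\theta)(\varphi_{i,z})\big)^2 .
\]
Its mean over $\theta$ is $O(\sigma^2N)$. Apply Pinsker's inequality and average over the public string.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We start from a radial measure of unbounded support for which all hyperplanes are equally good. We then truncate it and repair the damage.

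\paragraph{The unbounded measure.}
For a unit vector $u$ and $b,s>0$, let $G(b,s)$ be the average over the sphere $\|x\|=s$ of
\[
(\langle u,x\rangle-b)_+\quad\text{if }p=2,\qquad\qquad(\|x\|-\|x-2bu\|)_+\quad\text{if }p=1 .
\]
The function $G$ is nonnegative, homogeneous of degree one, and zero for $s\le b$. For $s>b$,
\[
G(b,s)=c_d\int_{b/s}^1(sv-b)\,W\,(1-v^2)^{(d-3)/2}\,dv .
\]
Here $W=1$ if $p=2$, and $W=4b/(s+\sqrt{s^2-4bsv+4b^2})$ if $p=1$. Substituting $v=1-(1-b/s)y$ gives
\begin{equation}\label{eq:kernel}
G(b,s)=(s-b)^{(d+1)/2}\,\Gamma(b,s),
\end{equation}
where $\Gamma$ is smooth on $\{0\le b\le s,\ s>0,\ s\ne2b\}$ and positive there for $b>0$.

We choose a radial weight $m$ and put $F(b)=\int_0^\infty G(b,s)m(s)\,ds$.
\begin{itemize}
\item For $p=1$, let $m(s)=s^{-2}$. By homogeneity $F$ is a constant $F_0$, which is finite because $G\le2b$.
\item For $p=2$ and $w\le1$, let $w\,m(s)$ be the density of $\|x\|$ under the distribution with density proportional to $(w+\|x\|^2)^{-(d+2)/2}$. This is a scaled Student distribution with two degrees of freedom. Its one-dimensional marginals have density $\frac w2(w+y^2)^{-3/2}$, so $b+2wF(b)=\sqrt{w+b^2}$.
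\end{itemize}
In both cases $m(s)=\Theta(s^{-p-1})$ for $s\ge1$, uniformly in $w$.

\paragraph{Truncation and repair.}
Let $E(b)=\int_\Lambda^\infty G(b,s)m(s)\,ds$, where $\Lambda\ge10$. By homogeneity and \eqref{eq:kernel}, $|\partial_b^jG(b,s)|=O_j(s^{p-1})$ for $b\in[1,1.5]$ and $s\ge10$. Hence every derivative of $E$ is $O_j(1/\Lambda)$ on $[1,1.5]$. Fix a smooth $\zeta:[1,\infty)\to[0,1]$ that equals $1$ on $[1,1.3]$ and $0$ on $[1.4,\infty)$. We claim that the equation
\begin{equation}\label{eq:volterra}
\int_b^{1.5}G(b,s)\,e(s)\,ds=\zeta(b)E(b),\qquad1\le b\le1.5,
\end{equation}
has a continuous solution with $\|e\|_\infty=O(1/\Lambda)$. On this triangle $s<2b$, so $\Gamma$ is smooth and positive.

Suppose first that $j=(d+1)/2$ is an integer. Differentiating \eqref{eq:volterra} $j+1$ times gives
\[
(-1)^{j+1}j!\,\Gamma(b,b)\,e(b)+\int_b^{1.5}\partial_b^{j+1}G(b,s)\,e(s)\,ds=(\zeta E)^{(j+1)}(b).
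\]
This is a Volterra equation of the second kind with a bounded continuous kernel. Its Neumann series yields a solution of size $O(1/\Lambda)$. Both sides of \eqref{eq:volterra} vanish at $b=1.5$ together with their first $j$ derivatives, so this solution satisfies \eqref{eq:volterra}.

If $j$ is a half-integer, first apply to both sides the operator that maps $g$ to $b\mapsto\int_b^{1.5}(y-b)^{-1/2}g(y)\,dy$. This operator is injective, since its square is $\pi$ times integration. The kernel becomes
\[
(s-b)^{j+1/2}\int_0^1y^{-1/2}(1-y)^j\,\Gamma(b+y(s-b),s)\,dy ,
\]
which has the form \eqref{eq:kernel} with an integer exponent. The right side is still smooth, vanishes near $1.5$, and has derivatives of size $O(1/\Lambda)$. So the previous case applies, and the claim follows.

Take $\Lambda$ to be a large constant, so that $|e|\le m/2$ on $[1,1.5]$, and extend $e$ by zero. Put
\[
\tilde m=(m+e)\,1_{[1.1,\Lambda]},\qquad\tilde F(b)=\int G(b,s)\,\tilde m(s)\,ds .
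\]
We check that
\begin{equation}\label{eq:plateau}
\tilde F(b)\le F(b)\ \text{ for all }b>0,\qquad\tilde F(b)=F(b)\ \text{ for }b\in I .
\end{equation}
For $b\ge1$, we have
\[
\tilde F(b)\le\int_1^\Lambda G(b,s)(m+e)(s)\,ds=F(b)-(1-\zeta(b))E(b)\le F(b),
\]
with equality throughout when $b\in I$. For $b<1$,
\[
F(b)-\tilde F(b)\ge\int_1^{1.1}G(b,s)m(s)\,ds-\|e\|_\infty\int_{1.1}^{1.5}G(b,s)\,ds .
\]
By the integral formula for $G$, the first integral is $\Omega(b^{2-p})$ and the second is $O(b^{2-p})$. So the difference is nonnegative for large $\Lambda$.

\paragraph{The distribution.}
Let $Q$ be rotation invariant, with radial density $w\,\tilde m(s)$ and the rest of its mass at the origin. For $w\le w_0$, the origin has mass at least $1/2$. Part (a) of the lemma follows, since a center at the origin costs $O(w)$.

Let $p=1$. Moving the center nearest to the origin onto the origin does not increase the cost. The pair $\{0,2bu\}$ costs $Q(\|x\|)-w\tilde F(b)$. By \eqref{eq:plateau}, this is at least $Q(\|x\|)-wF_0$, with equality for $b\in I$. So we take $C_\theta=\{0,2bu\}$.

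Let $p=2$. Write a pair as $y\pm ru$, with $r\ge0$, $\|u\|=1$ and $b=\langle u,y\rangle\ge0$. Since $Q$ has mean zero, the pair costs
\[
Q(\|x\|^2)+\|y\|^2+r^2-2r\,Q(|\langle u,x\rangle-b|).
\]
By \eqref{eq:plateau}, and by continuity at $b=0$,
\[
Q(|\langle u,x\rangle-b|)=b+2w\tilde F(b)\le\sqrt{w+b^2}.
\]
The cost is therefore at least $Q(\|x\|^2)+b^2-(w+b^2)=Q(\|x\|^2)-w$. Equality holds when $b\in I$, $y=bu$ and $r=\sqrt{w+b^2}$. So we take $C_\theta=\{(b\pm\sqrt{w+b^2})u\}$.

In both cases $C_\theta$ has bisector $H_\theta$ and satisfies the hypotheses of Lemma~\ref{lem:ripple}(c).\qed

\end{document}
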